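# Censored Quantile Regression Under an Unknown Copula: Generic Identification From One Linear Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally weighted censored quantile regression assumes that one conditional quantile is linear and that the survival and censoring times are conditionally independent. We replace independence by an unknown copula that does not vary with the covariates. We use no exclusion restriction and no model for the censoring law or the other quantiles.

Suppose that there are $d$ continuous covariates, that the true conditional distribution functions have positive densities and $s\ge1$ continuous derivatives with $d>3s/2$, and that the true copula has a positive continuous density. For every such survival law and a Baire-generic censoring law, any hyperplane compatible with the data, under any copula whatever, is a true conditional quantile. The coefficient is then identified and consistently estimable if only one level is linear. Under global linearity it is never identified.

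Within the Archimedean class, for a smooth true generator and survival law, two covariates generically suffice whatever happens at other levels, and one covariate does not. For $N$ independent strata satisfying a Lipschitz condition and a variance condition, the identified set within a bounded parameter set has diameter $O_p(N^{-2/3}\log^2N)$, uniformly over all copulas. The exponent $2/3$ cannot be improved.

**Key Words:** Competing risks; Copula; Dependent censoring; Identification; Metric entropy; Quantile regression.

## 1 Introduction

Let $T$ be a survival time, possibly on the log scale, and let $C$ be a censoring time. We observe a covariate $\mathbf x$ together with
$$Y=\min(T,C),\qquad \delta=I(T\le C).\tag{1}$$
Write $F(\cdot|\mathbf x)$ and $G(\cdot|\mathbf x)$ for the conditional distribution functions of $T$ and $C$, and $\mathbf z=\mathbf z(\mathbf x)\in\mathbb R^p$ for the regressor. For one level $\tau\in(0,1)$ we assume
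$$F^{-1}(\tau|\mathbf x)=\mathbf z^T\boldsymbol\beta_0 .\tag{2}$$

Portnoy (2003) and Peng and Huang (2008) estimate $\boldsymbol\beta_0$ when all lower quantiles are linear as well. Wang and Wang (2009) showed that (2) alone is enough. All three papers take $T$ and $C$ to be independent given $\mathbf x$. This is doubtful when subjects withdraw for reasons related to their prognosis, and without a model it cannot be checked (Tsiatis 1975). We ask whether (2) still determines $\boldsymbol\beta_0$ when independence is dropped. We assume that, given $\mathbf x$,
$$(T,C)\ \text{has the law of}\ \big(F^{-1}(U|\mathbf x),\,G^{-1}(V|\mathbf x)\big),\qquad (U,V)\sim K,\tag{3}$$
for an unknown copula $K$ that is the same for all $\mathbf x$. Conditional independence is the case $K(u,v)=uv$.

Earlier results on point identification use more structure. Zheng and Klein (1995), Rivest and Wells (2001) and Ji, Peng, Li and Lynn (2014) take the copula as given. Lo and Wilke (2022), Czado and Van Keilegom (2023), Deresa and Van Keilegom (2024) and, for quantile regression, D'Haen, Van Keilegom and Verhasselt (2025) identify a parametric copula from a model for the whole law of $T$. Heckman and Honoré (1989) leave the copula free but model both margins. Tedesco (2026) identifies a nonparametric Archimedean copula, and Shih, Lo and Wilke (2026) identify ratios of index coefficients, in both cases under an exclusion restriction.

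When only one quantile or one time point is modelled, the literature provides bounds. See Khan and Tamer (2009) and Willems, Beyhum and Van Keilegom (2025), who leave the dependence unrestricted. The closest work is Fan and Liu (2018), who study (2) under unknown Archimedean dependence as a problem of partial identification.

We show that one linear quantile can give point identification.

First, with enough continuous covariates and a generic censoring law, no copula can make a hyperplane look like the $\tau$th quantile unless it really is a quantile of $T$ at some level. The competing copulas need not be smooth or even have densities. Conversely, a linear quantile at a nearby level can always be passed off as the $\tau$th. Thus the case that motivated Wang and Wang (2009), linearity at one level only, is generically identified, while the globally linear case is not.

Second, within the Archimedean class two continuous covariates generically identify $\boldsymbol\beta_0$. They also identify the generator and both margins on an initial range of times. One covariate does not suffice.

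Third, for stratified data satisfying a variance condition we find the worst-case size of the identified set up to logarithms. We also give a confidence set with finite-sample coverage for every copula.

Section 2 derives a scalar equation valid for all copulas and builds an estimator from it. Section 3 gives the assumptions and main results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The proposed method

### 2.1 Background

The data determine
$$H(t|\mathbf x)=P(Y\le t|\mathbf x),\qquad H_1(t|\mathbf x)=P(Y\le t,\delta=1|\mathbf x).$$
We assume throughout that $H(\cdot|\mathbf x)$ is continuous. There is then a unique nondecreasing, 1-Lipschitz function $\Gamma_{\mathbf x}$ on $[0,1]$ with
$$H_1(t|\mathbf x)=\Gamma_{\mathbf x}\{H(t|\mathbf x)\}.$$
We call it the *profile* at $\mathbf x$. Thus $\Gamma_{\mathbf x}(r)$ is the proportion of subjects seen to fail by the time a proportion $r$ has left the study.

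Put $\kappa(u,v)=u+v-K(u,v)$, so that $H=\kappa(F,G)$. We call the model *Archimedean* if
$$\kappa(u,v)=\Psi^{-1}\{\Psi(u)+\Psi(v)\},\qquad \Psi(r)=\int_0^r\psi ,$$
where $\psi$ is positive, continuous and nondecreasing on $(0,1)$ and $\Psi(1-)=\infty$. Equivalently, the survival copula has the strict, differentiable generator $\Psi(1-\cdot)$. If $H$ is locally Lipschitz in $t$ with values in $(0,1)$, the identity $\Psi(H)=\Psi(F)+\Psi(G)$ makes both margins absolutely continuous, and $dH_1=\psi(F)\,dF/\psi(H)$. This gives the formula of Rivest and Wells (2001),
$$\Psi\{F(t|\mathbf x)\}=\int_0^{H(t|\mathbf x)}\psi\,d\Gamma_{\mathbf x}.\tag{4}$$
For $\psi(r)=1/(1-r)$ it is the population version of the local Kaplan–Meier estimator.

### 2.2 An equation for an arbitrary copula

Fix $\mathbf x$ and suppress it from the notation. Define
$$D=\kappa(U,V),\qquad m(u)=P(\delta=1,\ U\le u).$$
The joint law of $(U,D)$ depends only on $K$, so it is the same at every covariate value.

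**Theorem 1.** *Let $K$ be any copula and let $F,G$ be any margins for which $H$ is continuous.*

*(a) For $0<u<1$, $m(u)=H_1\{F^{-1}(u)\}$. For all $u<u'$,*
$$P\{u<U\le u',\ \Gamma(D)>m(U)\}\le m(u')-m(u)\le P\{u<U\le u',\ \Gamma(D)\ge m(U)\}.\tag{5}$$

*(b) If $(\tilde K,\tilde F,\tilde G)$ is another such triple and $d_{TV}$ denotes total variation distance, then*
$$m(\tau)-\tilde m(\tau)\le\sup_r\{\Gamma(r)-\tilde\Gamma(r)\}+2\,d_{TV}(K,\tilde K).$$

Apart from ties, (5) is the differential equation
$$m'(u)=P\{\Gamma(D)>m(u)\mid U=u\}.$$
Its right side is nonincreasing in $m$. This makes it stable without any regularity of $K$.

**Remark 1.** Under (2) and (3), part (b) gives restrictions in which the copula does not appear:
$$H_1(\mathbf z_1^T\boldsymbol\beta_0|\mathbf x_1)-H_1(\mathbf z_2^T\boldsymbol\beta_0|\mathbf x_2)\le\sup_r\{\Gamma_{\mathbf x_1}(r)-\Gamma_{\mathbf x_2}(r)\}.\tag{6}$$
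Lindgren (1997) converted a quantile of $T$ into an observable quantile at a covariate-dependent level. By (6), that level depends on $\mathbf x$ only through the profile. The profile thus plays the part of the propensity score in the selection model of Ahn and Powell (1993).

### 2.3 The estimator and its computation

Choose points $\mathbf x_1,\dots,\mathbf x_N$. Let $\hat H(\cdot|\mathbf x_i)$ and $\hat H_1(\cdot|\mathbf x_i)$ be weighted empirical versions of $H$ and $H_1$, with Nadaraya–Watson weights for continuous covariates or equal weights within strata. Let $\varepsilon_n$ be the largest sup-norm error of these $2N$ estimates. Put
$$\hat\Gamma_i(r)=\hat H_1\{\hat H^{-1}(r|\mathbf x_i)|\mathbf x_i\},\qquad \hat\Gamma_i(0)=0 .$$

For an integer $J$, let $L=\lceil\{J\log(2NJ)\}^{1/2}\rceil$. An *array* is a $J\times L$ matrix $A=(a_{jl})$ with entries in $\{0,1/J,\dots,1\}$. Its $j$th row stands in for the law of $D$ given that $U$ is near $j\tau/J$. For a function $\Gamma$, run the Euler scheme
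$$S_0=0,\qquad S_j=S_{j-1}+\frac{\tau}{JL}\sum_{l=1}^L I\{\Gamma(a_{jl})>S_{j-1}\},\tag{7}$$
and set $\Lambda_A(\Gamma)=S_J$. Our criterion is
$$\Delta(\mathbf b)=\min_A\ \max_{i\le N}\big|\hat H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)-\Lambda_A(\hat\Gamma_i)\big| .$$
Given a compact set $\mathcal B$ containing $\boldsymbol\beta_0$, let $\hat{\boldsymbol\beta}$ minimize $\Delta$ over $\mathcal B$, and let
$$\mathcal C(\varepsilon)=\{\mathbf b\in\mathcal B:\Delta(\mathbf b)\le3\varepsilon+4/J\}.$$

Evaluating $\Delta$ is a finite search, but we do not have an efficient algorithm for it. The sample versions of (6) need no search and can be used to discard values of $\mathbf b$ first.

## 3 Large sample properties

### 3.1 Notations and assumptions

The *identified set* $\mathcal I$ consists of all $\mathbf b$ for which some triple $(\tilde K,\tilde F,\tilde G)$ satisfies (2) and (3) with coefficient $\mathbf b$ and gives the true conditional law of $(Y,\delta)$, for almost every $\mathbf x$. No regularity is required of this competing triple.

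For continuous covariates we use the following assumptions.

**A1.** The covariate has a positive continuous density on $\mathcal X=[0,1]^d$, and $\mathbf z=(1,\mathbf x^T)^T$.

**A2.** For an integer $s\ge1$, the true $F$ is $C^s$ on $\mathbb R\times\mathcal X$, with $\partial F/\partial t>0$. The true copula has a positive continuous density on $(0,1)^2$.

**A3.** As $n\to\infty$, the points $\mathbf x_1,\dots,\mathbf x_N$ become dense in $\mathcal X$, $J\to\infty$, and $\varepsilon_n\to0$ in probability.

The last part of A3 is the usual uniform consistency of kernel estimators.

Let $\mathcal G_s$ be the set of conditional distribution functions $G$ that are $C^s$ on $\mathbb R\times\mathcal X$ with $\partial G/\partial t>0$. Give it the topology of locally uniform convergence of derivatives up to order $s$. It is a $G_\delta$ subset of a Fréchet space, hence a Baire space. A statement holds for *generic* $G$ if it holds on a countable intersection of open dense subsets of $\mathcal G_s$. The true $F$ and $K$ are always held fixed.

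The set of true linear quantiles is
$$\mathcal L=\{\mathbf b:F(\mathbf z^T\mathbf b|\mathbf x)\text{ does not depend on }\mathbf x\}.$$
It equals $\{\boldsymbol\beta_0\}$ exactly when $\tau$ is the only level at which the quantile is linear.

### 3.2 Identification and consistency

**Theorem 2.** *Assume (2), (3), A1 and A2.*

*(a) Let $d>3s/2$. For every compact set $B$ disjoint from $\mathcal L$, we have $\mathcal I\cap B=\emptyset$ on an open dense subset of $\mathcal G_s$. Hence $\mathcal I\subset\mathcal L$ for generic $G$.*

*(b) If the competing copulas are required to have $C^q$ densities on $[0,1]^2$, the conclusions of (a) hold whenever $d>2s/q$.*

*(c) If $d>3s/2$ and $\mathcal L=\{\boldsymbol\beta_0\}$, then for generic $G$ we have $\mathcal I=\{\boldsymbol\beta_0\}$ and, under A3, $\hat{\boldsymbol\beta}\to\boldsymbol\beta_0$ in probability.*

*(d) For every $d$ and every $G\in\mathcal G_s$, there is a neighborhood of $\tau$ such that the coefficient of any linear quantile at a level in that neighborhood belongs to $\mathcal I$.*

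Part (a) needs two covariates when $s=1$ and four when $s=2$. By (b), three covariates suffice for every $s$ if copula densities are as smooth as the margins. When $d>3s/2$, parts (a) and (d) together show that $\mathcal I$ generically coincides with $\mathcal L$ near $\boldsymbol\beta_0$.

The proof compares metric entropies, as Vitushkin did for superpositions of functions; see Kolmogorov and Tikhomirov (1961). Its main step shows that all copulas together produce only about $\exp(\eta^{-3/2})$ quantile surfaces at accuracy $\eta$, up to logarithms in the exponent, whatever $d$ is. For generic identification in a different setting, see Andrews (2017).

### 3.3 Archimedean dependence

The obstruction in Theorem 2(d) and the restriction on $s$ both disappear in the Archimedean class. Write $r_{\mathbf b}(\mathbf x)=H(\mathbf z^T\mathbf b|\mathbf x)$.

**Theorem 3.** *Assume (2), (3), A1 and A2. Let $F$ be $C^\infty$, and let the true model be Archimedean with $\psi_0\in C^\infty(0,1)$ and $\psi_0'>0$. Allow all Archimedean competitors.*

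*(a) Let $d\ge2$ and $s\ge1$. For generic $G\in\mathcal G_s$, every competitor has coefficient $\boldsymbol\beta_0$. With $r^*=\max_{\mathbf x}r_{\boldsymbol\beta_0}(\mathbf x)$, its $\psi$ is proportional to $\psi_0$ on $(0,r^*]$. For almost every $\mathbf x$, its margins equal the true ones at all $t$ with $H(t|\mathbf x)\le r^*$.*

*(b) Let $d=1$ and $s\ge3$. If $r_{\boldsymbol\beta_0}$ has a nonvanishing derivative, then every $\mathbf b$ near $\boldsymbol\beta_0$ is the coefficient of a competitor. This happens on a nonempty open subset of $\mathcal G_s$.*

### 3.4 Rate of convergence

Now let $\mathbf x_1,\dots,\mathbf x_N$ label $N$ strata. The triples $(\mathbf z_i,F(\cdot|\mathbf x_i),G(\cdot|\mathbf x_i))$ are drawn independently, not necessarily from the same law. They satisfy (2) and (3) with a fixed but arbitrary copula. The set $\mathcal I$ is defined given the realized strata. We assume that there are constants $c_1,c_2>0$ such that, for all $\mathbf b,\mathbf b'\in\mathcal B$:

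**B1.** $|H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)-H_1(\mathbf z_i^T\mathbf b'|\mathbf x_i)|\le c_1\|\mathbf b-\mathbf b'\|$ for every $i$.

**B2.** $N^{-1}\sum_iE\,\mathrm{Var}\{H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)\mid\Gamma_{\mathbf x_i}\}\ge c_2\|\mathbf b-\boldsymbol\beta_0\|^2$.

By (6), the left side of B2 vanishes at $\boldsymbol\beta_0$. Condition B2 is a rank condition on observable quantities, and it takes the place of genericity.

**Theorem 4.** *(a) Under B1 and B2 there are positive constants $c,C,N_0$, depending only on $c_1,c_2$ and $\mathcal B$, such that for $N\ge N_0$, with probability at least $1-e^{-cN}$,*
$$\sup_{\mathbf b\in\mathcal I\cap\mathcal B}\|\mathbf b-\boldsymbol\beta_0\|\le CN^{-2/3}\log^2N .$$

*(b) Suppose that $k$ independent subjects are observed in each stratum. Take $J=\lceil N^{2/3}/\log^2N\rceil$ and $\varepsilon=\{\log(4N/\alpha)/(2k)\}^{1/2}$. Given any strata, and without B1 or B2, $\mathcal C(\varepsilon)$ covers $\boldsymbol\beta_0$ with probability at least $1-\alpha$. Under B1 and B2, for $N\ge N_0$ and with probability at least $1-\alpha-e^{-cN}$, it also contains $\hat{\boldsymbol\beta}$ and lies within distance*
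$$C(N^{-2/3}\log^2N+\varepsilon)$$
*of $\boldsymbol\beta_0$.*

*(c) For each large power $N$ of 8 there is a model with $\tau=1/2$, $p=1$, $\beta_0=0$, $\mathcal B=[-1/6,1/6]$ and $c_1=c_2=1$ in which, with probability tending to one, $\mathcal I$ contains every $b$ with $|b|\le c_0N^{-2/3}(\log N)^{-1/2}$. Here $c_0>0$ is an absolute constant.*

## 4 Examples

**Example 1.** Let $T=\mathbf z^T\boldsymbol\beta_0+\sigma_1(\mathbf x)e_1$, where $\sigma_1$ is smooth and positive, and $e_1$ is independent of $\mathbf x$, with a smooth positive density and $\tau$th quantile zero. Then $\mathcal L=\{\boldsymbol\beta_0\}$ exactly when $\sigma_1$ is not affine. This is the form of the second simulation design of Wang and Wang (2009). When $d>3s/2$, the heteroscedasticity that biases Portnoy's estimator there also identifies $\boldsymbol\beta_0$ for generic censoring.

**Example 2.** Identification can also be checked directly in analytic models. In Example 1 take $d=3$ and
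$$C=\mathbf z^T\boldsymbol\beta_0+\mu(\mathbf x)+\sigma_2(\mathbf x)e_2,$$
where $\mu$ and $\sigma_2>0$ are smooth, and $(e_1,e_2)$ is independent of $\mathbf x$ with positive continuous joint and marginal densities. Points with the same value of $(\sigma_1/\sigma_2,\mu/\sigma_2)$ have the same profile and the same strictly increasing $m$.

Every $\mathbf b\in\mathcal I$ satisfies (6), at all pairs of points by continuity. So $\mathbf z^T(\mathbf b-\boldsymbol\beta_0)/\sigma_1$ takes equal values at such points. For $\sigma_1=e^{x_3}$, $\sigma_2=e^{x_1+x_3}$ and $\mu=x_2\sigma_2$, this function cannot depend on $x_3$, which forces $\mathbf b=\boldsymbol\beta_0$. The competitors here are arbitrary and need not be location-scale models.

**Example 3.** In stratum $i$ let $T=\mathbf z_i^T\boldsymbol\beta_0+\sigma_iT_i^0$ and $C=\mathbf z_i^T\boldsymbol\beta_0+\sigma_iC_i^0$. The laws of $(T_i^0,C_i^0)$ are fixed and share a copula, and $T_i^0$ has $\tau$th quantile zero. Their shapes may differ from stratum to stratum. The $\sigma_i$ are i.i.d. and nondegenerate on $[1/2,2]$.

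Suppose that the $\mathbf z_i$ are fixed and bounded, and that $N^{-1}\sum\mathbf z_i\mathbf z_i^T$ is uniformly positive definite. Suppose also that the subdensities of uncensored $T_i^0$ lie between two positive constants on an interval containing all values of $\mathbf z_i^T(\mathbf b-\boldsymbol\beta_0)/\sigma_i$. The profile does not depend on $\sigma_i$. The $i$th variance in B2 is therefore at least a constant times $\{\mathbf z_i^T(\mathbf b-\boldsymbol\beta_0)\}^2\mathrm{Var}(1/\sigma_i)$, and B1 and B2 hold.

## 5 Concluding remarks

A single linear quantile imposes one restriction at every covariate value. Under the conditions above, no choice of copula can satisfy all these restrictions at a hyperplane that is not a true quantile. Conditional independence can then be replaced by the weaker assumption of a common copula.

The identification rests on (2) holding exactly. By Theorem 2(d), with an unrestricted copula it also rests on knowing which level is linear. Theorems 2(a) and 3(a) are topological statements and do not certify a particular censoring law. Example 2 and condition B2 can be used for that purpose.

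We have no rate of convergence in the generic continuous design, and we do not claim that the sampling term $\varepsilon$ in Theorem 4(b) is optimal. Whether Theorem 2(a) holds for $2\le d\le3s/2$ with unrestricted competitors remains open.

## 6 Appendix

Let $\nu$ be a law for $(U,D)$ on $[0,1]^2$ with $U$ uniform, and let $\eta\ge0$. A function $m$ on $[0,\tau]$ with $m(0)=0$ is an *$\eta$-solution* for $(\nu,\Gamma)$ if, for all $0\le u<u'\le\tau$,
$$\nu\{u<U\le u',\Gamma(D)>m(U)+\eta\}\le m(u')-m(u)\le\nu\{u<U\le u',\Gamma(D)\ge m(U)-\eta\}.$$
Such an $m$ is nondecreasing and 1-Lipschitz. It is an $(\eta+\|\Gamma-\tilde\Gamma\|_\infty)$-solution for $(\nu,\tilde\Gamma)$.

We call $\mathbf b$ *$\eta$-compatible* at $\mathbf x_1,\dots,\mathbf x_N$ if, for a single $\nu$, there are $\eta$-solutions $m_i$ for $(\nu,\Gamma_{\mathbf x_i})$ with
$$|m_i(\tau)-H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)|\le\eta\qquad\text{for all } i.$$
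By Theorem 1(a), the coefficient of a competitor is 0-compatible at any points where it satisfies the model and reproduces the true law.

When $J=J_N:=\lceil N^{2/3}/\log^2N\rceil$, the logarithm of the number of arrays is
$$JL\log(J+1)=O\{(J\log N)^{3/2}\}=o(N).\tag{8}$$

The first lemma uses stratified sampling, in the manner of discrepancy theory (Beck and Chen 1987).

**Lemma 1.** *Let $\Gamma_1,\dots,\Gamma_N$ be nondecreasing and 1-Lipschitz, and let $m_i$ be an $\eta$-solution for $(\nu,\Gamma_i)$. For every $J$ there is an array $A$ such that, for all $i$ and all functions $\tilde\Gamma$,*
$$|\Lambda_A(\tilde\Gamma)-m_i(\tau)|\le\eta+\|\tilde\Gamma-\Gamma_i\|_\infty+4/J .$$

**Proof.** Put $h=\tau/J$ and $u_j=jh$. Let $\nu_j$ be the law of $D$ given $u_{j-1}<U\le u_j$. The sets
$$B_{ij}^-=\{r:\Gamma_i(r)>m_i(u_j)+\eta\},\qquad B_{ij}^+=\{r:\Gamma_i(r)\ge m_i(u_{j-1})-\eta\}$$
are upper intervals of $[0,1]$, and
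$$h\nu_j(B_{ij}^-)\le m_i(u_j)-m_i(u_{j-1})\le h\nu_j(B_{ij}^+).$$

Take independent uniform variables $\omega_1,\dots,\omega_J$. Let $r_{jl}$ be the $(l-\omega_j)/L$ quantile of $\nu_j$, and let $\hat\nu_j$ be the empirical law of $r_{j1},\dots,r_{jL}$. For an upper interval $B$, the count $L\hat\nu_j(B)$ has mean $L\nu_j(B)$ and almost surely equals its floor or ceiling. By Hoeffding's inequality, each of the $2NJ$ events
$$\sum_{j\ge k}(\hat\nu_j-\nu_j)(B^-_{ij})>1,\qquad\sum_{j\ge k}(\hat\nu_j-\nu_j)(B^+_{ij})<-1$$
has probability at most $\exp(-2L^2/J)\le(2NJ)^{-2}$. Fix an outcome at which none occurs, and round each $r_{jl}$ to a multiple $a_{jl}$ of $1/J$.

Run (7) with $\tilde\Gamma$, and put $e=\eta+\|\tilde\Gamma-\Gamma_i\|_\infty+2/J$. Let $k$ be the last index with $S_k\le m_i(u_k)+e$. If $k<J$, then $S_{k+1}\le m_i(u_{k+1})+e+h$. For $j\ge k+2$ we have $S_{j-1}>m_i(u_j)+e-h$, so $\tilde\Gamma(a_{jl})>S_{j-1}$ implies $r_{jl}\in B^-_{ij}$. Hence
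$$S_J-S_{k+1}\le h\sum_{j\ge k+2}\hat\nu_j(B^-_{ij})\le m_i(\tau)-m_i(u_{k+1})+h .$$
In all cases $S_J\le m_i(\tau)+e+2h$.

For the lower bound, let $k$ be the last index with $S_k\ge m_i(u_k)-e$. For $j\ge k+2$, $r_{jl}\in B_{ij}^+$ implies $\tilde\Gamma(a_{jl})>S_{j-1}$. The same summation gives $S_J\ge m_i(\tau)-e-2h$. ∎

**Lemma 2.** *(a) If $\mathbf b$ is $\eta$-compatible, then for every $J$ some array satisfies*
$$\max_i|H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)-\Lambda_A(\Gamma_{\mathbf x_i})|\le2\eta+4/J .$$

*(b) If $\varepsilon_n\le\varepsilon$, then $\mathcal C(\varepsilon)$ contains every 0-compatible $\mathbf b\in\mathcal B$, and every point of $\mathcal C(\varepsilon)$ is $(5\varepsilon+5/J)$-compatible.*

**Proof.** Part (a) is immediate from Lemma 1.

For (b), continuity of $H$ gives $|H\{\hat H^{-1}(r)\}-r|\le\varepsilon$, so $\|\hat\Gamma_i-\Gamma_{\mathbf x_i}\|_\infty\le2\varepsilon$. The first claim now follows from Lemma 1.

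Given an array $A$, let $\nu_A$ draw $D$ uniformly from row $j$ when $u_{j-1}<U\le u_j$. The linear interpolant of (7), run with $\hat\Gamma_i$, is a $(1/J)$-solution for $(\nu_A,\hat\Gamma_i)$. It is therefore a $(2\varepsilon+1/J)$-solution for $(\nu_A,\Gamma_{\mathbf x_i})$. Taking the minimizing array shows that $\mathbf b$ is $\{\Delta(\mathbf b)+2\varepsilon+1/J\}$-compatible. ∎

**Proof of Theorem 1.** (a) The event $\{\delta=1,U\le u\}$ lies between $\{\delta=1,T<F^{-1}(u)\}$ and $\{\delta=1,T\le F^{-1}(u)\}$. Since $H_1$ is continuous, $m(u)=H_1\{F^{-1}(u)\}$. In particular $m(U)=\Gamma\{H(T)\}$.

Let primes denote an independent copy of the subject. If $T\le C$, then $Y'<T$ implies $U'<U$ or $V'<V$, so $H(T)\le D$. If $T>C$, then each of $U'\le U$ and $V'\le V$ implies $Y'\le T$, so $D\le H(T)$. Applying $\Gamma$ gives
$$\{\Gamma(D)>m(U)\}\subset\{\delta=1\}\subset\{\Gamma(D)\ge m(U)\},$$
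and (5) follows.

(b) Put $\rho=d_{TV}(K,\tilde K)$ and $e=\sup(\Gamma-\tilde\Gamma)+\rho\ge0$. Since $|\kappa-\tilde\kappa|\le\rho$, we have $\Gamma\circ\kappa\le\tilde\Gamma\circ\tilde\kappa+e$.

Let $u^*$ be the last point of $[0,\tau]$ at which $m\le\tilde m+e$. For $u\in(u^*,\tau]$, the inequality $\Gamma\{\kappa(u,v)\}\ge m(u)$ implies $\tilde\Gamma\{\tilde\kappa(u,v)\}>\tilde m(u)$. The upper bound in (5) for $m$ and the lower bound for $\tilde m$ give
$$m(\tau)-m(u^*)\le\tilde m(\tau)-\tilde m(u^*)+\rho .$$
Thus $m(\tau)-\tilde m(\tau)\le e+\rho$. ∎

**Proof of Theorem 2.** Put $\gamma_{\mathbf x}(u)=G\{F^{-1}(u|\mathbf x)|\mathbf x\}$, which is $C^s$ in $(u,\mathbf x)$. Then
$$m_{\mathbf x}(u)=P\{U\le u,\ V>\gamma_{\mathbf x}(U)\},\qquad \Gamma_{\mathbf x}[\kappa\{u,\gamma_{\mathbf x}(u)\}]=m_{\mathbf x}(u).\tag{9}$$
So $m_{\mathbf x}$ and $\Gamma_{\mathbf x}$ depend on the margins only through $\gamma_{\mathbf x}$. By dominated convergence and Pólya's theorem, $H(\cdot|\mathbf x)$, $H_1(\cdot|\mathbf x)$ and hence $\Gamma_{\mathbf x}$ are continuous in $(G,\mathbf x)$ in the sup norm.

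(a) Say that $G$ *excludes* a compact set $B$ if, for some finite set of points and some $\eta>0$, no $\mathbf b\in B$ is $\eta$-compatible. By the continuity just noted, this remains true with $\eta/2$ after small changes of $G$ and of the points. Hence the set of $G$ that exclude $B$ is open. The points may also be taken from any dense subset of $\mathcal X$, so exclusion implies $\mathcal I\cap B=\emptyset$.

Write $u_{\mathbf b}(\mathbf x)=F(\mathbf z^T\mathbf b|\mathbf x)$. The complement of $\mathcal L$ is covered by the interiors of countably many closed balls $B$ with the following property. There are a closed cube $\mathcal X_0\subset(0,1)^d$ and a coordinate direction $\mathbf e$ such that the derivative of $u_{\mathbf b}$ along $\mathbf e$ is bounded away from zero on $B\times\mathcal X_0$. It suffices to show that every $G$ is a limit of laws that exclude such a ball.

Split $\mathcal X_0$ into $N$ equal cubes with centers $\mathbf y_i$ and side $h\asymp N^{-1/d}$. Let $\chi$ be smooth and supported in $(-1/2,1/2)^d$, with $\chi(0)=1$. Take $a=N^{-\lambda}$ with $s/d<\lambda<2/3$. For signs $\xi\in\{-1,1\}^N$ define
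$$\Phi(\mathbf y)=\mathbf y+a\sum_i\xi_i\,\chi\{(\mathbf y-\mathbf y_i)/h\}\,\mathbf e,\qquad G^\xi(t|\mathbf x)=\gamma_{\Phi^{-1}(\mathbf x)}\{F(t|\mathbf x)\}.$$
The $C^s$ distance from $\Phi$ to the identity is $O(ah^{-s})=o(1)$. So for large $N$, $\Phi$ is a diffeomorphism of $\mathcal X$ and $G^\xi\in\mathcal G_s$. Moreover $G^\xi\to G$ as $N\to\infty$, uniformly in $\xi$.

Consider $G^\xi$ at the points $\mathbf x_i=\Phi(\mathbf y_i)=\mathbf y_i+a\xi_i\mathbf e$. By (9), its profile at $\mathbf x_i$ is $\Gamma_{\mathbf y_i}$, which does not depend on $\xi$. On the other hand,
$$H_1^\xi(\mathbf z_i^T\mathbf b|\mathbf x_i)=m_{\mathbf y_i}\{u_{\mathbf b}(\mathbf y_i+a\xi_i\mathbf e)\}.\tag{10}$$
By A2, $m_{\mathbf y}'(u)=P\{V>\gamma_{\mathbf y}(u)|U=u\}$ is bounded away from zero on compact subsets of $\mathcal X\times(0,1)$. Hence the two possible values of (10) differ by at least $4ca$, for a constant $c>0$.

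Choose the signs independently and uniformly. For a fixed $\mathbf b\in B$ and a fixed vector in $\mathbb R^N$, the probability that (10) is at distance less than $2ca$ from that vector in every coordinate is at most $2^{-N}$.

Take $J=J_N$ and $\eta=1/J$, so that $\eta=o(a)$. Apply this bound to the vectors $(\Lambda_A(\Gamma_{\mathbf y_i}))_{i\le N}$ and to all $\mathbf b$ in an $\eta$-net of $B$. By (8) there are $e^{o(N)}$ pairs. Since (10) is uniformly Lipschitz in $\mathbf b$, for large $N$ some $\xi$ satisfies
$$\min_A\max_i|H_1^\xi(\mathbf z_i^T\mathbf b|\mathbf x_i)-\Lambda_A(\Gamma_{\mathbf y_i})|\ge ca>6\eta\qquad\text{for all }\mathbf b\in B .$$
By Lemma 2(a), $G^\xi$ excludes $B$.

(b) First fix a bound on the $C^q$ norm of the competing densities. Such a class can be split into $\exp\{O(\eta^{-2/q})\}$ parts of sup-norm diameter at most $\eta$ (Kolmogorov and Tikhomirov 1961).

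Now call $\mathbf b$ $\eta$-compatible if one copula in the class and $N$ pairs of margins give continuous laws of $Y$, profiles within $\eta$ of $\Gamma_{\mathbf x_i}$, and values $\tilde m_i(\tau)$ within $\eta$ of $H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)$. Exclusion is again an open property.

Among triples whose profiles are within $\eta$ of the $\Gamma_{\mathbf y_i}$, two vectors $(\tilde m_i(\tau))_{i\le N}$ arising from the same part differ by at most $4\eta$, by Theorem 1(b). Choose one such vector from each part that has one. These vectors do not depend on $\xi$, and they replace those given by arrays. Repeat the argument of (a) with $a=N^{-\lambda}$ and $\eta=N^{-\lambda'}$, where $s/d<\lambda<\lambda'<q/2$. There are again $e^{o(N)}$ pairs, so exclusion is dense.

This proves the open dense conclusion for each fixed bound on the $C^q$ norm. Intersecting over integer bounds proves the generic conclusion with no bound. In part (b), the open dense conclusion is therefore claimed only for a fixed bound.

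(c) The identification statement follows from (a). Take $G$ that excludes all the balls in the proof of (a). By Lemma 2(b), $\mathcal C(\varepsilon_n)$ contains $\boldsymbol\beta_0$ and hence $\hat{\boldsymbol\beta}$. So $\hat{\boldsymbol\beta}$ is $o_p(1)$-compatible at the design points, and at any subset of them. The part of $\mathcal B$ outside an open neighborhood of $\boldsymbol\beta_0$ is covered by finitely many excluded balls. Because the design points become dense, each ball is eventually excluded at design points with a fixed $\eta>0$. Consistency follows.

(d) Let $v_0=\min_{\mathbf x}\gamma_{\mathbf x}(\tau/2)>0$ and $\Omega=\{U>\tau/2,\ V<v_0\}$. On $\Omega$ we have $C<F^{-1}(\tau/2|\mathbf x)$ for every $\mathbf x$. Let $U^*=U$ off $\Omega$ and $U^*=U'$ on $\Omega$, where $U'$ is independent of $(U,V)$ and has a density on $(\tau/2,1)$. Replacing $T$ by $T^*=F^{-1}(U^*|\mathbf x)$ changes neither $Y$ nor $\delta$. The copula of $(T^*,C)$ does not depend on $\mathbf x$.

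The distribution function of $U^*$ is continuous and strictly increasing, and
$$P(U^*\le\tau')=P(U\le\tau',\Omega^c)+P(\Omega)P(U'\le\tau').$$
At $\tau'=\tau$ this equals $\tau$ when $P(U'\le\tau)=P(U\le\tau|\Omega)$, a number in $(0,1)$. So for every $\tau'$ near $\tau$ we can choose $U'$ with $P(U^*\le\tau')=\tau$. The $\tau$th conditional quantile of $T^*$ is then $F^{-1}(\tau'|\mathbf x)$. ∎

**Proof of Theorem 3.** Write $\pi_{\mathbf x}=\Gamma_{\mathbf x}'$. By (4), $\pi_{\mathbf x}(r)$ is the value of $\partial_t\Psi_0(F)/\partial_t\{\Psi_0(F)+\Psi_0(G)\}$ at $t=H^{-1}(r|\mathbf x)$, and it lies in $(0,1)$. By (4) and continuity in $\mathbf x$, a competitor $(\mathbf b,\psi)$ satisfies
$$\int_0^{r_{\mathbf b}(\mathbf x)}\psi(r)\pi_{\mathbf x}(r)\,dr=\text{constant},\qquad\mathbf x\in\mathcal X.\tag{11}$$

(a) *Step 1: reduction to closed sets.* For each rational $r_0\in(0,1)$, fix a countable, uniformly dense subset of $\{\chi\in C_c^\infty(0,r_0):\int\psi_0\chi=0\}$. For such a $\chi$, a rational point $\mathbf x_0\in(0,1)^d$ and an integer $k$, let $E$ be the set of $G$ for which (11) holds with some $\|\mathbf b\|\le k$ and some nondecreasing $\psi:(0,1)\to[0,k]$ satisfying:

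- $|\int\psi\chi|\ge1/k$;
- $r_{\mathbf b}(\mathbf x_0)\ge r_0$;
- either $\|\nabla r_{\mathbf b}(\mathbf x_0)\|\ge1/k$ or $r_{\mathbf b}$ is constant.

Each $E$ is closed. This follows from Helly's selection theorem, because uniform convergence of profiles gives weak-* convergence of their derivatives.

Suppose that $G$ has a competitor for which $\psi/\psi_0$ is not constant on $(0,\max r_{\mathbf b})$. Then $\int\psi\chi\ne0$ for some $r_0<\max r_{\mathbf b}$ and some listed $\chi$. Unless $r_{\mathbf b}$ is constant, its gradient is nonzero somewhere on $\{r_{\mathbf b}>r_0\}$. After truncating $\psi$ at its value at $\max r_{\mathbf b}$, we see that $G$ lies in one of the countably many sets $E$.

*Step 2: each $E$ has empty interior.* Consider laws $G$ that are $C^\infty$ and satisfy $\Psi_0(G)=\lambda\Psi_0(F)$, for a constant $\lambda>0$, when $t$ is sufficiently negative. They are dense: approximate $\Psi_0(G)$ on a compact set by a smooth nonnegative function nondecreasing in $t$, multiply by a nondecreasing cutoff that vanishes near $-\infty$, and add $\lambda\Psi_0(F)$ with $\lambda$ small. Fix such a $G$. Then $\pi$ is smooth and is constant for $r$ near 0. Each of its derivatives is therefore bounded on $\mathcal X\times(0,r]$, for every $r<1$.

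For a small smooth function $\xi(\mathbf x)$, put $\pi^\xi=\pi+\xi(\mathbf x)\chi(r)$. Define $H^\xi$ and $G^\xi$ by
$$\int_0^{H^\xi}\psi_0\pi^\xi=\Psi_0(F),\qquad\Psi_0(G^\xi)=\int_0^{H^\xi}\psi_0(1-\pi^\xi).$$
Under $G^\xi$, the law of $Y$ is $H^\xi$ and the profile has derivative $\pi^\xi$. Since $\int\psi_0\chi=0$, we have $H^\xi=H$ wherever either lies above, or below, the support of $\chi$. Thus $G^\xi\in\mathcal G_s$. By the implicit function theorem, $G^\xi\to G$ as $\xi\to0$ in $C^s$.

Suppose $G^\xi\in E$, with witnesses $\mathbf b$ and $\psi$. Near $\mathbf x_0$ the function $r_{\mathbf b}$ is the same under $G^\xi$ as under $G$. Fix an even integer $\ell>s$. Since $d\ge2$, there is a smooth unit-speed curve $\mathbf x(\theta)$, with $\mathbf x(0)=\mathbf x_0$, along which $r_{\mathbf b}$ is constant. We can choose it so that its first $\ell$ derivatives at 0 are bounded in terms of $G$ and $E$ alone. Along this curve, (11) reads
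$$\xi\{\mathbf x(\theta)\}\int\psi\chi=\text{constant}-\int_0^{r_{\mathbf b}(\mathbf x_0)}\psi\,\pi_{\mathbf x(\theta)} .$$
So the $\ell$th derivative of $\xi\{\mathbf x(\theta)\}$ at 0 is bounded by a constant that does not depend on $\xi$.

Now take $\xi(\mathbf x)=\omega^{1/2-\ell}\zeta\{\omega(\mathbf x-\mathbf x_0)\}$, where $\zeta\in C_c^\infty(\mathbb R^d)$ equals $\|\mathbf y\|^\ell$ near the origin. As $\omega\to\infty$, $\xi\to0$ in $C^s$, while the derivative in question equals $\ell!\,\omega^{1/2}$. Thus $G^\xi\notin E$ for large $\omega$, and $E$ has empty interior.

*Step 3: conclusion.* For generic $G$, every competitor therefore has $\psi$ proportional to $\psi_0$ on $(0,\max r_{\mathbf b}]$. By (4), its margins are the true ones wherever $H\le\max r_{\mathbf b}$. In particular $F(\mathbf z^T\mathbf b|\mathbf x)=\tau$, so $\mathbf b=\boldsymbol\beta_0$.

(b) Since $G>0$, we have $r_{\boldsymbol\beta_0}>\tau$. Choose $\tau<r_1<r_2<1$ such that $(r_1,r_2)$ contains the range of $r_{\boldsymbol\beta_0}$. For $\mathbf b$ near $\boldsymbol\beta_0$, the function $r_{\mathbf b}$ has a $C^3$ inverse $x_{\mathbf b}$. On its domain put
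$$W(r,v)=\pi_{x_{\mathbf b}(r)}(v),\qquad e(r)=\Psi_0(\tau)-\Psi_0[u_{\mathbf b}\{x_{\mathbf b}(r)\}].$$
Extend $\log W$ to $[r_1,r_2]^2$ with uniformly bounded $C^2$ norm. Extend $e$ to $[r_1,r_2]$ so that it vanishes near $r_1$ and has $C^2$ norm $O(\|\mathbf b-\boldsymbol\beta_0\|)$.

Differentiating
$$\int_{r_1}^rW(r,v)g(v)\,dv=e(r)$$
gives a Volterra equation of the second kind. Its solution $g$ vanishes near $r_1$ and has $C^1$ norm $O(\|\mathbf b-\boldsymbol\beta_0\|)$. Extend $g$ with the same bound to a function supported in a fixed compact subset of $[r_1,1)$. Then $\psi=\psi_0+g$ is positive and increasing for $\mathbf b$ near $\boldsymbol\beta_0$.

Define margins by $\Psi(\tilde F)=\int_0^H\psi\pi$ and $\Psi(\tilde G)=\int_0^H\psi(1-\pi)$. They reproduce $H$ and $H_1$. By the choice of $g$,
$$\Psi\{\tilde F(\mathbf z^T\mathbf b|x)\}=\Psi_0(\tau)=\Psi(\tau),$$
so $\mathbf b$ is the coefficient of a competitor. The condition on $r_{\boldsymbol\beta_0}$ is open, and it holds when $\Psi_0(G)=(1+x)\Psi_0(F)$. ∎

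**Proof of Theorem 4.** (a) By Theorem 1(b), $H_1(\mathbf z_i^T\boldsymbol\beta_0|\mathbf x_i)=\lambda(\Gamma_{\mathbf x_i})$ for a Lipschitz functional $\lambda$ determined by $K$. Fix an array $A$ and $\mathbf b\in\mathcal B$ with $t=\|\mathbf b-\boldsymbol\beta_0\|>0$. Put $W_i=H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)-\lambda(\Gamma_{\mathbf x_i})$, so that $|W_i|\le c_1t$. Let $g_i$ be $(\Lambda_A-\lambda)(\Gamma_{\mathbf x_i})$ truncated to $[-c_1t,c_1t]$. Then
$$|W_i-g_i|\le\min\big\{2c_1t,\ |H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)-\Lambda_A(\Gamma_{\mathbf x_i})|\big\}.$$

Since $g_i$ is a function of the profile, B2 gives $\sum_iE(W_i-g_i)^2\ge Nc_2t^2$. With $c_3=(c_2/2)^{1/2}$ and $c=c_2/(16c_1^2)$, it follows that $\sum_iP(|W_i-g_i|>c_3t)\ge2cN$. By independence,
$$P\Big\{\max_i|H_1(\mathbf z_i^T\mathbf b|\mathbf x_i)-\Lambda_A(\Gamma_{\mathbf x_i})|\le c_3t\Big\}\le e^{-2cN}.$$

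Take $J=J_N$, and use a union bound over all arrays and an $N^{-1}$-net of $\mathcal B$. By (8), B1 and Lemma 2(a), for large $N$ the following holds with probability at least $1-e^{-cN}$. For every $\eta\ge0$, every $\eta$-compatible $\mathbf b\in\mathcal B$ satisfies
$$c_3\|\mathbf b-\boldsymbol\beta_0\|\le2\eta+4/J_N+(c_1+c_3)/N.\tag{12}$$
Setting $\eta=0$ proves (a).

(b) The empirical distribution function of $k$ independent observations has sup-norm error above $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$ (Massart 1990). The same holds for $\hat H_1$, by placing censored observations at $+\infty$. Hence $P(\varepsilon_n>\varepsilon)\le\alpha$. Now apply Lemma 2(b) and (12).

(c) Write $N=M^{3/2}$, where $M$ is a power of 4. Let $(R_{ij})$ be an $M\times M$ Hadamard matrix, and put $w=1/(1000M)$. We use coordinates $(a,e)$ defined by $(u,v)=(a-e,a+e)$.

*The copulas.* For $l\le M^{1/2}$ and $j\le M$, place a triple of squares of side $w/2$, with sides parallel to the $u$ and $v$ axes. Their centers are at
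$$a=a_j:=0.1+40wj,\qquad e=10wl-2w,\quad 10wl,\quad 10wl+2w .$$
All the squares lie in $[0,1/4]^2$. Put $p_0=w/(8M^{1/2})$. For $|\theta_{lj}|\le p_0/2$, let $\mu_\theta$ spread the masses
$$p_0-\theta_{lj},\qquad p_0+2\theta_{lj},\qquad p_0-\theta_{lj}$$
uniformly on the three squares. A vertical or horizontal line cuts at most one triple for each $l$, and at most one square of that triple. So the marginal densities $f_1,f_2$ of $\mu_\theta$ are at most $1/2$.

Complete $\mu_\theta$ to a copula $K_\theta$ by adding the following densities:

- $3\{1-f_1(u)\}$ on $[0,\frac13]\times[\frac23,1]$;
- $3\{1-f_2(v)\}$ on $[\frac23,1]\times[0,\frac13]$;
- $3$ on $[\frac13,\frac23]^2$;
- $9\mu_\theta([0,1]^2)$ on $[\frac23,1]^2$.

The true copula is $K_0$.

*The strata.* Index the strata by $(l,i)$, with $l\le M^{1/2}$ and $i\le M$, and let the $z_{li}$ be independent uniform signs. In $(a,e)$ coordinates, join $(0,0)$, the points $(a_j,10wl-R_{ij}w)$ for $j\le M$, and $(0.3,0)$ by segments. All slopes are at most $1/2$ in absolute value. This curve is therefore the graph of an increasing function $v=\gamma(u)$, and in $(u,v)$ coordinates it stays at sup-norm distance at least $3w/4$ from every square.

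Set $\gamma=0.3$ on $[0.3,1]$. Take $F(t)=t+1/2$ and $G=\gamma\circ F$ on $[-1/2,1/2]$, and spread the remaining mass of $C$ uniformly on $[1,2]$.

Let $E$ and $E'$ be the unions of the squares below and above the curve. Under $K_\theta$,
$$H_1=F-\mu_\theta(E\cap\{u\le F\})\ \text{ while }F\le\tfrac23,\qquad H-H_1=G-\mu_\theta(E'\cap\{v\le G\})\ \text{ for }t\le\tfrac12.\tag{13}$$
These formulas hold for any continuous margins whose curve leaves the squares on the same sides and stops rising, below height $1/3$, before $u=2/3$. In the true model, $H_1(zb)=1/2+zb-\mu_0(E)$ for $|b|\le1/6$, and the profiles are not random. So B1 and B2 hold with $c_1=c_2=1$.

*The competitors.* Given $b$, put $\theta_{lj}=(b/M)\sum_iR_{ij}z_{li}$, so that $\sum_jR_{ij}\theta_{lj}=bz_{li}$. As linear forms in the signs, $\theta_{lj}$ and $\sum_{j\le k}R_{ij}\theta_{lj}$ have coefficient vectors of Euclidean norm $|b|M^{-1/2}$ and $|b|(k/M)^{1/2}$. By Hoeffding's inequality, with probability tending to one,
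$$|\theta_{lj}|\le3|b|(\log M/M)^{1/2},\qquad\Big|\sum_{j\le k}R_{ij}\theta_{lj}\Big|\le3|b|(\log M)^{1/2}$$
for all indices and all $b$. Let $|b|\le w/\{100(\log M)^{1/2}\}$. Then $|\theta_{lj}|\le p_0/2$.

In stratum $(l,i)$, define $\tilde F$ for $t\le0.1$ and $\tilde G$ for $t\le1/2$ by solving (13) under $K_\theta$ with the true $H$ and $H_1$. The right sides of (13) have slopes in $[1/2,1]$ as functions of $F$ and $G$, so
$$|\tilde F-F|\le2\sup_{u_0}|(\mu_\theta-\mu_0)(E\cap\{u\le u_0\})| .$$
Among triples lying wholly to the left of $u_0$, those with first index other than $l$ contribute zero. Those with index $l$ contribute one of the partial sums above, up to sign. At most $M^{1/2}$ triples are cut by the line $u=u_0$, and each contributes at most $4\max|\theta_{lj}|$. Hence
$$|\tilde F-F|\le30|b|(\log M)^{1/2}<w/2,$$
and the same bound holds for $|\tilde G-G|$.

The new curve therefore leaves every square on the same side. It also stops rising below height $1/3$ before $u=2/3$, so (13) applies to it. No censoring is observed after $t=-0.2$. We may thus continue $\tilde F$ beyond $0.1$ by solving $\kappa_\theta(\tilde F,\tilde G)=H$, and put the remaining mass of $\tilde G$ on $[1,2]$. The triple $(K_\theta,\tilde F,\tilde G)$ reproduces the observed law in every stratum.

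Finally, by (13), the median of $\tilde F$ is
$$(\mu_0-\mu_\theta)(E)=\sum_jR_{ij}\theta_{lj}=z_{li}b .$$
So $b\in\mathcal I$. Since $w=N^{-2/3}/1000$, this proves (c). ∎
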